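# Discovering Reliable Correlations of Any Order in Totally Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized total correlation measures the dependence within a set of attributes on a scale from 0 to 1. Finding the set that maximizes it raises two difficulties: large sets can take exponentially many samples to score, and there are exponentially many sets to search. We show that both disappear for totally positive (MTP₂) distributions, a non-parametric class with no limit on the order, number, or strength of interactions.

Consider $d$ such attributes with bounded domain sizes and marginal entropies bounded away from zero. For every fixed $\varepsilon>0$, we find a set within $\varepsilon$ of the best population score over all subsets, using $O(\log d)$ samples and $O(d^3\log^2 d)$ time. The sample size is optimal in $d$. With high probability, the reported score does not overestimate even if total positivity fails. The result rests on a structure theorem: in every ordering of its attributes, a totally positive distribution is within KL divergence $\varepsilon$ per attribute of a Bayesian network whose in-degree depends only on $\varepsilon$ and the domain size. The constants we obtain are very large.

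## I. Introduction

Mandros, Boley, and Vreeken [1] ask for a way to discover the most correlated attributes of a dataset that is *multivariate*, *non-parametric*, *reliable*, and *efficient*. They normalize Watanabe's **total correlation** [2], correct its estimate for chance, and optimize the result by branch-and-bound. Their correction is small only when the sample size exceeds the number of joint values of the set, and their search has no polynomial time bound.

Some restriction on the data is unavoidable. The uniform distribution on a random set of $2^{d/2}$ binary strings has score about $1/2$, but with $o(2^{d/4})$ samples it cannot be told from $d$ independent bits. We therefore ask whether all four goals can be met on a natural non-parametric class.

We show that **total positivity** defines such a class. It contains ferromagnetic Ising models on any graph and at any temperature, their higher-order analogues, binary latent tree models, and all their marginals [3], [5], [6]. Our contributions are as follows. For bounded domain sizes, we

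i) prove that every totally positive distribution is approximated, in every ordering, by a Bayesian network with in-degree independent of the dimension (Sec. III),

ii) give an estimator that, from $O(\log d)$ samples, is conservative for all subsets and, under total positivity, accurate for all subsets (Sec. IV), and

iii) find a near-optimal set of totally positive attributes in polynomial time (Sec. V).

Items ii) and iii) assume marginal entropies bounded away from zero.

The closest statistical work is by Soloff, Guntuboyina, and Jordan [7], who estimate totally positive *Gaussians* from $O(\log d)$ samples in a per-coordinate loss. Their proof uses the precision matrix. For discrete data, Lauritzen, Uhler, and Zwiernik [6] characterize when the maximum likelihood estimate exists, and Hütter et al. [8] obtain rates in two dimensions. Greedy selection is known to learn Ising models of bounded degree [9], including ferromagnetic ones with hidden variables [10]. We assume no degree bound. With exact entropies, related ratio problems can be solved by submodular methods [11], and our search adapts the multiplicative-weights approach to supermodular density [12]. What we add is that statistics of bounded order can replace those entropies.

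Sec. II fixes the problem and collects known tools, and Sec. VI discusses limitations.

## II. Problem Definition

We observe $n$ i.i.d. samples of categorical attributes $X_1,\dots,X_d$ with joint distribution $p$ and domain sizes at most $q$. Entropies are in nats, and $h$ is the binary entropy function. For $|S|\ge2$, the **normalized total correlation** is

$$w(S)=\frac{\sum_{i\in S}H(X_i)-H(X_S)}{\sum_{i\in S}H(X_i)-\max_{i\in S}H(X_i)} .$$

The **regret** of a set $S$ is $\max_{S'}w(S')-w(S)$, where the maximum is over sets of all sizes.

**Definition 1.** A distribution $p$ is **totally positive** if the categories of each attribute can be ordered so that
$$p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)\qquad\text{for all }x,y,$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Our algorithms do not need to know these orders. We use the following known facts.

* Marginals and conditionals of totally positive distributions are totally positive [3].
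* Totally positive distributions, and product distributions, are **associated**: increasing functions have nonnegative covariance [4].
* If one distribution gives every increasing event at most the probability that another does, they have a coupling with $x\le y$ [20].
* A Boolean function of fair bits with total influence $I$ agrees, with probability at least $1-\zeta$, with a function of $2^{O(I/\zeta)}$ bits [14].
* If $\bar a$ is the mean of $k$ entries sampled without replacement from a binary vector with mean $\bar y$, then $\mathbb E e^{\lambda(\bar y-\bar a)}\le e^{\lambda^2/(8k)}$ [21].

For a strictly positive, totally positive binary vector $Y$, the first two facts imply that the conditional law given $Y_S=x$ increases stochastically with $x$. They also imply

$$\operatorname{Cov}(Y_i,Y_j)\ \ge\ \mathbb E\operatorname{Cov}(Y_i,Y_j\mid Y_S), \tag{1}$$

and that every conditional covariance here is nonnegative.

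## III. Bounded Parent Sets

**Theorem 1.** *For all $q$ and $\varepsilon>0$ there is $\Delta$ such that the following holds. If $(X_1,\dots,X_m)$ is totally positive with domain sizes at most $q$, there are sets $A_i\subseteq\{1,\dots,i-1\}$ with $|A_i|\le\Delta$ and*
$$\sum_{i=1}^m H(X_i\mid X_{A_i})\le H(X_1,\dots,X_m)+\varepsilon m .$$

The sum minus the joint entropy is the KL divergence from $p$ to the Bayesian network with parents $A_i$ and conditional distributions taken from $p$.

The proof reveals a small random set of coordinates, the *background*. We show that the effect of the background on a typical coordinate can be estimated from a few predecessors (Sec. III-B). We then show that, given the background, a fixed short list of predecessors predicts the coordinate almost optimally (Sec. III-C). Finally, we replace the background by an independent sample (Sec. III-D).

### A. Sequential sampling

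Encode each $X_i$ by its threshold bits $\mathbf 1[X_i\ge c]$, listed consecutively. This preserves total positivity. By the chain rule, parent sets for the bits give parent sets for the attributes.

Next, flip each bit independently with a small probability $\nu$. The original and flipped bits are jointly totally positive, so the flipped vector $Y$ is too. Flipping changes the joint entropy by at most $h(\nu)$ per bit. Each original conditional entropy exceeds the corresponding $H(Y_i\mid Y_A)$ by at most $h(\nu)$.

It therefore suffices to treat a totally positive $Y\in\{0,1\}^m$ whose one-bit conditional probabilities all lie in $[\nu,1-\nu]$, with $\Delta$ depending on $\nu$. We fix $\nu$ and let $\eta$ be a small power of $1/2$. A quantity is **bounded** if it is at most a function of $\eta$ and $\nu$. We write $o(1)$ for a quantity that tends to zero with $\eta$, uniformly in $m$ and in the law of $Y$. For bounded $m$ the theorem is trivial, so we assume $m$ is large.

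For $x\in\{0,1\}^S$, let $p_j(x)=\Pr(Y_j=1\mid Y_S=x)$. A **run** generates the coordinates in some order from independent uniform **noise** variables $U_j\in[0,1]$, by
$$Y_j=\mathbf 1\big[U_j>1-p_j(\text{values generated so far})\big].$$
Its output is increasing in the noise and in any prescribed initial values.

Let $\pi$ be a uniformly random permutation, $B_k=\{\pi_1,\dots,\pi_k\}$, and $P_j^k=p_j(Y_{B_k})$. Outer expectations include $\pi$. The words *precede* and *predecessor* always refer to the original order $1,\dots,m$.

A range $[k,k']$ is **$\eta$-quiet** if $\mathbb E(P_j^{k'}-P_j^k)^2\le\eta^2$ for $j=\pi_m$. Since $P_j^k$ is a martingale in $[0,1]$, among any $\eta^{-2}$ non-overlapping ranges one is $\eta$-quiet.

The first lemma is a form of correlation rounding [16]. See [17] for related bounds under total positivity.

**Lemma 1.** *For $k\le m-2$, we have $\mathbb E\operatorname{Cov}(Y_{\pi_{m-1}},Y_{\pi_m}\mid Y_{B_k})\le 4/(k+1)$.*

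*Proof.* This is trivial for $k\le2$. Otherwise let $k'=\lfloor k/2\rfloor$. Estimating $\sum_jY_j$ from the sample mean on $B_{k'}$ gives $\mathbb E\operatorname{Var}(\sum_jY_j\mid Y_{B_{k'}})\le m^2/(4k')$. At least $m^2/4$ ordered pairs of distinct coordinates lie outside $B_{k'}$, so their average conditional covariance is at most $1/k'\le4/(k+1)$. Now apply (1). ∎

The next lemma combines the sequential coding of Graham and Grimmett [13] with the binary expansion argument of [15].

**Lemma 2.** *Let $\chi=\sum_t\operatorname{Cov}(Y_j,Y_t)$. In any run,*

*a) resampling $U_t$ changes $Y_j$ with probability at most $2\operatorname{Cov}(Y_j,Y_t)$, and*

*b) $Y_j$ agrees, with probability at least $1-\zeta$, with a function of $2^{O(\chi/(\nu\zeta))}$ noise variables.*

*Proof.* Call $t$ pivotal if forcing $Y_t$ to 0 and to 1 gives different values of $Y_j$. This event does not depend on $U_t$. By monotonicity, its probability given the values generated before $t$ is $\operatorname{Cov}(Y_j,Y_t\mid\text{past})/\operatorname{Var}(Y_t\mid\text{past})$. Resampling $U_t$ changes $Y_t$ with conditional probability $2\operatorname{Var}(Y_t\mid\text{past})$. With (1), this gives a).

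A threshold function of $U_t$ has total influence at most 2 in the binary digits of $U_t$. Hence $Y_j$ has total influence at most $4\chi/\nu$ in all digits. Freeze the digits beyond a distant position at random. This changes the function with arbitrarily small probability and does not increase its expected influence. Friedgut's theorem [14] now gives b). ∎

### B. The effect of the background

To **sort** binary vectors $x^1,\dots,x^N$ means to form $z^1\ge\dots\ge z^N$ with $z^c_t=\mathbf 1[\sum_bx^b_t\ge c]$. We first show that prediction almost commutes with sorting. The entropy computation is that of the coupling proofs of four-function inequalities [18], [19], with the remainder retained.

**Lemma 3.** *Let $k\ge1$, $R\ge2$, and $Rk<m$. Take $N$ runs in the order $\pi$, independent on $B_k$ and with common noise afterwards. There is $k'\in[k,Rk]$ such that their restrictions $x^1,\dots,x^N$ to $B_{k'}$ and the sorted versions $z^c$ satisfy*
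$$\mathbb E\sum_{c=1}^N\big|p_j(z^c)-P^{(c)}\big|\le N/\sqrt R ,$$
*where $j=\pi_m$ and $P^{(c)}$ is the $c$-th largest of the $p_j(x^b)$.*

*Proof.* Let $\mu$ be the law of $Y$, and sort the complete runs $Y^b$ into $Z^c$. Sorting is a sequence of pairwise $\vee,\wedge$ operations, so $\prod_c\mu(Z^c)\ge\prod_b\mu(Y^b)$.

At a step $t>k$, let $P_t^{(c)}$ be the $c$-th largest conditional probability used by the runs. Since the noise is common, $Z^c$ receives a 1 with conditional probability $P_t^{(c)}$. Let $Q_t^c$ be the probability that $\mu$ assigns to a 1 given the earlier entries of $Z^c$. The chain rule and Pinsker's inequality give
$$\sum_c\mathbb E[-\ln\mu(Z^c)]\ge\sum_{t>k}\sum_c\mathbb E\big[h(P_t^{(c)})+2(P_t^{(c)}-Q_t^c)^2\big],$$
$$\sum_b\mathbb E[-\ln\mu(Y^b)]\le Nk+\sum_{t>k}\sum_c\mathbb E\,h(P_t^{(c)}).$$
The expected squared differences thus sum to at most $Nk/2$. Some step $t=k'+1\le Rk$ contributes at most $N/R$. Apply Cauchy–Schwarz and the symmetry between $\pi_{k'+1}$ and $\pi_m$. ∎

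A Boolean function that commutes with sorting is close to a single coordinate, provided that a small monotone change can flip it.

**Lemma 4.** *Let $x$ be a random binary vector that is associated given each value of a discrete variable $b$. Let $y=f(x)$ with $f$ increasing and Boolean. Let $\ell,N$ be positive integers with $N\ge26(\ell+1)^2/\eta$. Suppose that*

*a) $v:=\mathbb E\operatorname{Var}(y\mid b)\ge\eta$,*

*b) $\chi:=\sum_t\mathbb E\operatorname{Cov}(y,x_t\mid b)\le(\eta/2)e^{\eta\ell}$, and*

*c) $N$ independent copies $x^c$ and their sorted versions $z^c$ satisfy $\sum_cf(z^c)=\sum_cf(x^c)$ with probability at least $0.9$.*

*Then $\Pr(x_t\ne y)\le\eta$ for some $t$.*

*Proof.* We draw $\ell+1$ independent pairs $(x^-,x^+)$ with $f(x^-)=0$ and $f(x^+)=1$. A pair *raises* $t$ if $x^-_t=0$ and $x^+_t=1$.

For the first pair, reweight the law of $b$ by $\operatorname{Var}(y\mid b)/v$. Given $b$, association allows us to couple the laws of $x$ given $y=0$ and given $y=1$ with $x^-\le x^+$. This pair raises $t$ with probability $\mathbb E\operatorname{Cov}(y,x_t\mid b)/v$.

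For each other pair, draw $x^-$ and $x^+$ independently from the laws of $x$ given $y=0$ and given $y=1$. Such a pair raises $t$ with probability
$$\Pr(x_t=0\mid y=0)\Pr(x_t=1\mid y=1)\le\Pr(x_t=y).$$
If the conclusion fails, the probability that some $t$ is raised by all pairs is therefore at most $(\chi/v)e^{-\eta\ell}\le1/2$.

Put $s=\ell+1$. Form one multiset from the vectors $x^-$ and one from the vectors $x^+$, and add to both the same $N-s$ independent copies of $x$. Every $x^\pm$ has density at most $1/v$ with respect to $x$. When one such vector is mixed with $N-s$ ordinary copies, the likelihood ratio of the multiset is an average of $N-s+1$ independent densities. Its variance is at most $1/(v(N-s))$. Replacing the $s$ vectors one at a time shows that each multiset is within total variation $(s/2)(v(N-s))^{-1/2}\le0.1$ of $N$ independent copies.

So, with probability at least $0.6$, the identity in c) holds for both multisets. Then $\sum_cf(z^c)$ is larger by $s$ for the second. If no coordinate is raised by all pairs, each column sum grows by at most $s-1$. In that case $z^{c+s-1}$ of the second multiset is at most $z^c$ of the first, and $\sum_cf(z^c)$ grows by at most $s-1$. Hence some coordinate is raised by all pairs with probability at least $0.6$, a contradiction. ∎

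We apply this at the last scale where a threshold event still fluctuates.

**Lemma 5.** *There is a bounded power of two $C$ with the following property. For every power of two $K\in[C,m/2]$, there are $k_0\in[K/C,K]$ and a family $\mathcal E$ of at most $3K$ events about $Y$ such that*
$$\mathbb E\min_{E\in\mathcal E}\Pr\big(\mathbf 1[P_j^{k_0}>\theta]\ne\mathbf 1_E\big)=O(\sqrt\eta),$$
*where $j=\pi_m$ and $\theta$ is uniform in $[0,1]$. The family depends only on $\pi_1,\dots,\pi_K$ and independent randomness. The inner probability is over $Y$.*

*Proof.* Let $\eta_s=2^{-s}\eta$, $R_s=\eta_s^{-22}$, $K_0=K$, and $K_{s+1}=K_s/R_s^{1/\eta_s^2}$. Put $C=K_0/K_1$. The *stages* $s=0,\dots,\sigma-1$ are the indices with $K_{s+1}\ge1$.

In each stage, choose an $\eta_s$-quiet range $[k_s,R_sk_s]\subseteq[K_{s+1},K_s]$. Choose $k_s'$ in this range by Lemma 3 with $N=\eta_s^{-10}$. Put $k_\sigma=0$.

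Draw an independent noise vector $U^*$. Let $x^{(s)}$ be the continuation of $Y_{B_{k_s}}$ to $B_{k_s'}$ with noise $U^*$. The family $\mathcal E$ consists of the events $x^{(s)}_t=1$ and the two trivial events. Its size is at most $2K+2\le 3K$.

Fix $\pi,\theta,U^*$ and define
$$y_s=\mathbf 1[P_j^{k_s}>\theta],\qquad y_s^*=\mathbf 1[p_j(x^{(s)})>\theta],\qquad \rho_s=\Pr(y_s\ne y_s^*).$$
Quietness gives $\mathbb E\rho_s\le\eta_s$. Let $v_s$ and $\chi_s$ be the quantities of Lemma 4 for $x^{(s)}$, $y_s^*$, and $b=Y_{B_{k_{s+1}}}$. We use that lemma with $\eta_s$ in place of $\eta$ and with $\ell=\eta_s^{-4}$.

Averaging $y_s^*$ over $\theta$ gives $p_j(x^{(s)})$. Removing the conditioning on $U^*$ can only increase the expected covariances in $\chi_s$, because both arguments increase with $U^*$. So Lemma 1 gives
$$\mathbb E\chi_s\le\frac{4k_s'}{k_{s+1}+1}\le\frac{4K_s}{K_{s+2}}=\exp\big(O(\eta_s^{-2}\ln(1/\eta_s))\big).$$
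For small $\eta$, condition b) therefore fails with probability at most $\eta_s$. By Lemma 3, the identity in c) fails with average probability at most $\eta_s$, so condition c) fails with probability at most $10\eta_s$. Except with probability $22\eta$, both conditions hold in all stages.

Let $s^*$ be the first stage with $v_s\ge\eta_s$, or $\sigma$ if there is none. If $s^*<\sigma$, Lemma 4 gives an event in $\mathcal E$ that differs from $y_{s^*}$ with probability at most $\eta_{s^*}+\rho_{s^*}$. If $s^*=\sigma$, then $y_{s^*}$ is constant.

It remains to compare $y_0$ with $y_{s^*}$. For $s<s^*$, convexity gives
$$\mathbb E(P_j^{k_s}-\theta)_+-\mathbb E(P_j^{k_{s+1}}-\theta)_+\le\mathbb E\big[y_s(P_j^{k_s}-P_j^{k_{s+1}})\big]\le\rho_s+v_s\le\rho_s+\eta_s .$$
Here we used that the covariance of a bit with a $[0,1]$-valued variable is at most the variance of the bit. The left sides sum to $\mathbb E\big[|P_j^{k_0}-\theta|\,\mathbf 1[y_0\ne y_{s^*}]\big]$. Consequently,
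$$\Pr(y_0\ne y_{s^*})\le\Pr(|P_j^{k_0}-\theta|\le\sqrt\eta)+\eta^{-1/2}\sum_s(\rho_s+\eta_s),$$
which has mean $O(\sqrt\eta)$. ∎

We now fix the background. Choose a power of two $\kappa$ such that
$$[\eta^2\kappa/C,\ 2\kappa/\eta]\subseteq[1,\eta m]\quad\text{is }\eta\text{-quiet}. \tag{2}$$
By trying $\eta^{-2}$ consecutive ranges, we can ensure $\kappa\ge c_0m$ for some $c_0=c_0(\eta)>0$. Draw an integer $k$ uniformly from $[\kappa,2\kappa)$. The **background** is $B=B_k$, and we write $V_j=p_j(Y_B)$.

**Lemma 6.** *For $i$ uniform outside $B$, there is a randomized estimate $\hat V_i$ with $\mathbb E|\hat V_i-V_i|=o(1)$. It reads at most $\eta^{-2}$ predecessors of $i$, chosen independently of $Y$.*

*Proof.* Apply Lemma 5 with $K=\eta^2\kappa$. By (2), it holds with $V_j$ in place of $P_j^{k_0}$. For each $\theta$, classify the coordinates $j\notin B$ by the event in $\mathcal E$ closest to $\{V_j>\theta\}$.

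Cut each class, in the original order, into consecutive groups of size $g=\lceil\eta m/K\rceil$. The first groups and the incomplete groups contain $O(\eta m)$ coordinates, and for these we guess arbitrarily. For any other $i$, draw $1/\eta$ independent *proxies* uniformly from the previous group. Predict $V_i>\theta$ if the mean of $Y$ on the proxies exceeds $\theta$.

Each group supplies proxies to at most one other group. The law of a proxy is thus bounded above by the uniform law outside $B$. By Lemma 1, two proxies have expected covariance at most $(1+4m/k)/g=O(\eta)$ given $Y_B$. So the mean of $Y_j-V_j$ over the proxies has second moment $O(\eta)$.

Let $\gamma=\eta^{1/4}$. By Markov's inequality, the following hold with probability $1-o(1)$:

* at most a $\gamma/4$ fraction of the proxies disagree with the class event about whether $V_j>\theta$;
* at most a quarter of them have $|V_j-\theta|\le\gamma$.

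The mean of $V_j-\theta$ then has the sign given by the class event, and magnitude at least $\gamma/4$. Since $\eta=o(\gamma^2)$, the prediction agrees with the class event, and hence with $\mathbf 1[V_i>\theta]$, with probability $1-o(1)$.

Finally, split $[0,1]$ into $1/\eta$ equal intervals and draw one $\theta$ uniformly from each. Let $\hat V_i$ be the mean of the resulting predictions. ∎

### C. Lists that do not depend on the background values

For each value of $Y_B$, Lemma 2 gives a short list of relevant noise variables. We need one list that works for most values.

**Lemma 7.** *For each $\zeta>0$ there is $D(\zeta)$, depending only on $\zeta$ and $\nu$, with the following property. Let $\zeta m\le k\le m/2$. Call $j\notin B_k$ **$\zeta$-good** if, in every run order that begins with $\pi_1,\dots,\pi_k$, the bit $Y_j$ agrees with probability at least $1-\zeta$ with a function of $U_{B_k}$ and a fixed list of at most $D(\zeta)$ further noise variables. Then a uniform $j\notin B_k$ is $\zeta$-good with probability at least $1-\zeta$.*

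The list may depend on the run order.

*Proof.* Let $G=\lceil8/\zeta\rceil$, and let $\xi\le\zeta^2/(32G)$ be a power of $1/2$. We may assume $m$ is large in terms of $\zeta$, since otherwise the list can contain every variable. Choose a $\xi$-quiet range $[k_1,k_1/\xi^2]\subseteq[1,\zeta m]$ with $m/k_1$ at most a function of $\zeta$. Choose $k'$ in it by Lemma 3 with $N=2$.

Let $a,a'$ be independent copies of $Y_{B_{k_1}}$, and continue them with common noise to $x,x'$ on $B_{k'}$. In any subsequent order, both runs lie between the continuations of $x\wedge x'$ and $x\vee x'$. Given $a,a'$, they therefore disagree at $j$ with probability at most
$$\mathbb E[p_j(x\vee x')-p_j(x\wedge x')\mid a,a']=:|p_j(a)-p_j(a')|+e_j(a,a').$$
Jensen's inequality gives $e_j\ge0$. Lemma 3 and quietness give $\mathbb Ee_j\le4\xi$.

By Markov's inequality and Lemma 1, all but a $\zeta$ fraction of the pairs $(\pi,j)$ satisfy two bounds: $\mathbb E_{a,a'}e_j\le8\xi/\zeta$, and $\sum_t\mathbb E\operatorname{Cov}(Y_j,Y_t\mid Y_{B_{k_1}})$ is at most a function of $\zeta$. Fix such a pair and a run order.

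Draw $G$ independent references $a_1,\dots,a_G$. Replace $a$ by the reference with the nearest value of $p_j$. The nearest-neighbor distances of $G+1$ points in $[0,1]$ sum to at most 2. By exchangeability, the replacement changes $Y_j$ with probability at most $2/G+8G\xi/\zeta\le\zeta/2$.

Except with probability $\zeta/(4G)$, the covariance sum given $a_c$ is at most a function of $\zeta$. In that case, apply Lemma 2b) to the law given $a_c$, with error $\zeta/(4G)$. The total expected error is at most $\zeta$. Fix references that achieve this, and take the union of their lists. ∎

**Lemma 8.** *There are sets $J_i^0$ of size at most a bounded $D_0$, determined by $i$ and $B$, with the following property. For any sets $T_i\subseteq[m]\setminus(B\cup\{i\})$ chosen independently of $Y$, and for $i$ uniform outside $B$,*
$$\mathbb E\big[H(Y_i\mid Y_B,Y_{J_i^0\cap T_i})-H(Y_i\mid Y_B,Y_{T_i})\big]=o(1).$$

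*Proof.* Reveal $Y_B$. Then, while some $j\in T_i$ has conditional covariance at least $\delta$ with $Y_i$, reveal $Y_j$. Each query reduces the expected variance of $Y_i$ by at least $4\delta^2$. So the process stops within $D_1=\lceil1/(\eta\delta^2)\rceil$ queries, except with probability $\eta$.

By (1) and Lemma 1, the final conditional covariance sum of $Y_i$ is at most $(1+4/c_0)/\eta$, except with probability $\eta$. In this case, generate the rest of $T_i$ and then $Y_i$ by a run. Lemma 2b), with error $\eta$, gives a list whose size is at most a bounded $D_2$ that does not depend on $\delta$. Choose $\delta=\eta/D_2$.

Resample the noise outside the list, and then the noise in the list one variable at a time, always keeping $U_i$. By Lemma 2a), $Y_i$ changes with probability at most $4\eta$. This probability is the expected difference between two independent copies of the prediction from all of $T_i$. The prediction from the queries is therefore within $4\eta$ of that prediction in $L^1$.

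We now locate the queries. By (1), each of the first $D_1$ queries satisfies $\operatorname{Cov}(Y_i,Y_j\mid Y_B)\ge\delta':=\delta\nu^{D_1}$. For $j\notin B\cup\{i\}$, let $\rho_{ij}$ be the probability of this inequality over $Y_B$. Put $J_i^0=\{j:\rho_{ij}\ge\rho\}$, with $\rho$ chosen below. We claim that for every $\zeta\le c_0$,
$$\mathbb E\sum_j\rho_{ij}\mathbf 1[\rho_{ij}<\rho]\le\frac1{c_0}\Big(D(\zeta)\rho+\frac{2\zeta}{\delta'^2}\Big). \tag{3}$$

By symmetry, the left side is at most $m/\kappa$ times the sum, over $k\in[\kappa,2\kappa)$, of the expected term with $i=\pi_m$ and $j=\pi_{k+1}$. Consider the martingale of $Y_i$ as the noise is revealed in the order $\pi$. Its increment at $j$ has second moment at least $\delta'^2\rho_{ij}$.

Suppose $i$ is $\zeta$-good for $B_\kappa$. The approximating function has zero increments outside $B_\kappa$ and its list. The second moments of the corresponding increments of $Y_i$ therefore sum to at most $\zeta$. The list itself contributes at most $D(\zeta)\rho$. The probability that $i$ is not good is at most $\zeta$, and the second moments always sum to at most 1. This proves (3).

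Choose $\zeta$, and then $\rho$, so that (3) is at most $\eta$. By Lemma 1, $\mathbb E|J_i^0|$ is bounded. Replace $J_i^0$ by the empty set when its size exceeds $1/\eta$ times this bound. The queries then stay in $J_i^0$ except with probability $O(\eta)$. The claim follows because logarithmic loss is Lipschitz on $[\nu,1-\nu]$. ∎

### D. Replacing the background

Let the **window** $\Omega$ be the $\kappa/\eta$ coordinates that follow $B$ in $\pi$, and let $\Omega_i=\{t\in\Omega:t<i\}$. Generate $Y$ in the order $\pi$ with noise $U$. Let $a=Y_B$, let $a'$ be an independent copy, and put $V_t'=p_t(a')$. Extend $a$ and $a'$ to vectors $z$ and $z'$ on $B\cup\Omega$ by
$$z_t=\mathbf 1[U_t>1-V_t],\qquad z_t'=\mathbf 1[U_t>1-V_t'].$$

**Lemma 9.** *Let $u$ and $l$ be any random vectors that equal $z\vee z'$ and $z\wedge z'$ on $B$, and differ from them in $o(|\Omega|)$ coordinates in expectation. For $i$ uniform in $\Omega$,*
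$$\mathbb E\big|p_i(u_{B\cup\Omega_i})-V_i\vee V_i'\big|+\mathbb E\big|p_i(l_{B\cup\Omega_i})-V_i\wedge V_i'\big|=o(1).$$

*Proof.* Let $\mu$ be the law of $Y_{B\cup\Omega}$. Changing one bit changes $\ln\mu$ by at most $\ln(1/\nu)$. By (2), $z$ and $Y$ differ in at most $\eta|\Omega|$ coordinates in expectation. Also $|B|\le2\eta|\Omega|$. Total positivity therefore gives
$$\mathbb E[-\ln\mu(u)-\ln\mu(l)]\le2\,\mathbb E[-\ln\mu(z)]+o(|\Omega|)\le2\,\mathbb E\sum_{t\in\Omega}h(V_t)+o(|\Omega|). \tag{4}$$

Let $e$ be the set where $u$ differs from $\bar z=z\vee z'$. Given $\pi$ and $k$, its entropy is $o(|\Omega|)$ on average. Given $a,a'$, the bits $\bar z_t$ are independent with means $V_t\vee V_t'$.

Put $s_t=\Pr(u_t=1\mid a,a',e,\bar z_{\Omega_t})$. Conditioning on $e$ gives at most $H(e)$ information about $\bar z$. The chain rule and Pinsker's inequality thus give
$$\mathbb E\sum_{t\in\Omega}|s_t-V_t\vee V_t'|=o(|\Omega|).$$
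Expanding $\mu(u)$ with the window in the original order gives
$$\mathbb E[-\ln\mu(u)]\ge\mathbb E\sum_{t\in\Omega}\big[h(s_t)+2(s_t-p_t(u_{B\cup\Omega_t}))^2\big].$$
The same argument applies to $l$. Add the two bounds and use $h(V\vee V')+h(V\wedge V')=h(V)+h(V')$. The entropy terms cancel against (4) up to $o(|\Omega|)$, so the squared differences sum to $o(|\Omega|)$. ∎

*Proof of Theorem 1.* Divide $\Omega$, in the order $\pi$, into $L=\eta^{-2}$ **blocks** of size $\eta\kappa$. Put $s_{L+1}=D_0+1$. For $\beta=L+1,\dots,1$, define
$$\zeta_\beta=\frac{c_0\eta}{(L+1)s_\beta},\qquad s_{\beta-1}=s_\beta\big(1+D(\zeta_\beta)\big).$$
A coordinate in block $\beta$ is **bad** if it is not $\zeta_\beta$-good. Let $T$ be the set of $\zeta_{L+1}$-good coordinates outside $B$. Put $T_i=\{j\in T:j<i\}$ and $J_i=J_i^0\cap T_i$.

Take the target $i$ uniformly from $\Omega$. Given $B$, it is uniform outside $B$. The **$i$-run** generates $B$, then $\Omega_i$ in the order $\pi$, and then the remaining coordinates.

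*Step 1: an envelope.* For $t\in\Omega$, let $p_{t,i}^+$ be the conditional probability of $Y_t=1$ given

* the value of $Y_B$,
* the values of $Y$ on those coordinates of earlier blocks that precede $i$, and
* the value 1 on all other coordinates of the block of $t$.

Define $p_{t,i}^-$ with the value 0 instead. The probability that the $i$-run uses at $t\in\Omega_i$ lies between these two, whatever values it has generated within the block.

Let $U^i$ be the noise of the $i$-run. Define $l^i\le u^i$ on $B\cup\Omega_i$ as follows. On $B$ they are $a\wedge a'$ and $a\vee a'$. At bad coordinates they are 0 and 1. Elsewhere,
$$l_t^i=\mathbf 1[U_t^i>1-p^-_{t,i}\wedge V_t'],\qquad u_t^i=\mathbf 1[U_t^i>1-p^+_{t,i}\vee V_t'].$$
We claim that
$$\mathbb E\big(p_i(u^i)-p_i(l^i)-|V_i-V_i'|\big)_+=o(1). \tag{5}$$
To prove this, we place all these envelopes inside one pair that does not depend on $i$.

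Fix $t$, and let $Q$ be the rest of its block. Reveal the coordinates of earlier blocks in the original order. Let $N_r$ be the conditional probability of $Y_t=1$ given $Y_B$ and the first $r$ of them. Let $M_r$ be the same probability with the extra condition $Y_Q\equiv1$. Each $p^+_{t,i}$ equals some $M_r$.

The extra condition can only raise the probability that the next revealed bit is 1, and $M_{r+1}$ increases with that bit. Hence $M_r-N_r$ is a nonnegative supermartingale. To bound its initial value, let $\bar Y$ and $\bar a$ be the means of $Y$ and $a$. Since $\Pr(Y_Q\equiv1\mid a)\ge\nu^{\eta\kappa}$, Jensen's and Hoeffding's inequalities give
$$\mathbb E\big[\mathbb E(\bar Y-\bar a\mid a,Y_Q\equiv1)\big]\le\frac{\eta\kappa\ln(1/\nu)}{\lambda}+\frac{\lambda}{8k}=O(\sqrt\eta)\quad\text{for }\lambda=\sqrt\eta\,\kappa .$$
Now $\mathbb E\bar a=\mathbb E\bar Y$, the extra condition lowers no conditional mean, and $t$ is uniform outside $B\cup Q$. It follows that $\mathbb E(M_0-N_0)=O(\sqrt\eta)$.

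Let $\gamma=\eta^{1/4}$. Call $t$ *exceptional* if it is bad or if $|p^\pm_{t,i}-V_t|>\gamma$ for some $i\le m+1$ and some sign. Apply the maximal inequality to $M-N$, to its counterpart for zeros, and, using (2), to $N-V_t$. This shows that a uniform $t\in\Omega$ is exceptional with probability $O(\gamma)$.

Given $Y$, the noise variables of any run are independent and uniform on the intervals that produce $Y$. We can therefore couple all $i$-runs to the same $Y$, by mapping the interval of $U_t$ linearly onto that of $U_t^i$. At non-exceptional coordinates, $|U_t^i-U_t|\le2\gamma$. Set
$$u_t=\mathbf 1[t\text{ exceptional or }U_t>1-V_t\vee V_t'-3\gamma],$$
and define $l_t$ symmetrically. Then $l\le l^i\le u^i\le u$ on $B\cup\Omega_i$ for every $i$. The pair $(u,l)$ satisfies the hypothesis of Lemma 9, and (5) follows by monotonicity.

*Step 2: a bounded set to observe.* Suppose $i\in T$, and put $J=J_i\setminus\Omega$. We build $\Gamma\subseteq\Omega_i$ from the lists of Lemma 7 for the $i$-run.

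Start with the members of $\Omega_i$ that occur in the accuracy-$\zeta_{L+1}$ lists of $J\cup\{i\}$. Then process the blocks $\beta=L,\dots,1$. For each $t\in\Gamma$ in block $\beta$ that is not bad, add the members of its accuracy-$\zeta_\beta$ list that lie in $\Omega_i$ and in earlier blocks. When block $\beta$ is processed, $|\Gamma|\le s_\beta$. In particular, $\Gamma$ is bounded.

Let $\tilde Y$ be the output of an $i$-run with noise $\tilde U$. This is the vector we observe. Obtain $U^i$ from $\tilde U$ by resampling on $\Omega_i\setminus\Gamma$. Let $Y$, $l^i$, and $u^i$ be computed from $U^i$. Except with probability $2\eta$,
$$\tilde Y_{J\cup\{i\}}=Y_{J\cup\{i\}},\qquad l_t^i\le\tilde Y_t\le u_t^i\quad\text{for all }t\in\Gamma. \tag{6}$$

Indeed, each of the first equalities fails with probability at most $2\zeta_{L+1}$, because no variable in its list was resampled. The inequalities are trivial for bad $t$. For any other $t\in\Gamma$ in block $\beta$, consider the run that uses $U^i$ before that block and $\tilde U$ from then on. Its value at $t$ equals $\tilde Y_t$ except with probability $2\zeta_\beta$. It agrees with $Y$ before the block and uses the same noise at $t$, so its value lies between $l_t^i$ and $u_t^i$. A union bound proves (6).

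*Step 3: the predictor.* Let $\lambda\to0$ sufficiently slowly as $\eta\to0$. Draw $G=\lceil\lambda^{-2}\rceil$ independent references $a_1,\dots,a_G$ from the law of $Y_B$. Partition $[0,1]$ by a randomly shifted grid of width $\lambda$. Let $a_c$ be the first reference for which $p_i(a_c)$ lies in the cell of $V_i$. It exists except with probability $O(\lambda)$.

By Lemma 6, the estimate $\hat V_i$ computed from $\tilde Y$ identifies this cell, and hence $c$, with probability $1-o(1)$. Apply (5) and (6) to all $G$ references. Since $G$ grows slowly, (6) holds for $a'=a_c$ with probability $1-o(1)$, and the corresponding envelope satisfies
$$\mathbb E[p_i(u^i)-p_i(l^i)]=o(1). \tag{7}$$

Define $x^\circ$ on $B\cup\Omega_i$ by
$$x^\circ_B=a_c,\qquad x^\circ_\Gamma=\tilde Y_\Gamma,\qquad x_t^\circ=\mathbf 1[U_t^i>1-p_t(a_c)]\quad\text{for }t\in\Omega_i\setminus\Gamma .$$
We predict $\tilde Y_i$ by $p_i(x^\circ,\tilde Y_J)$, using the reference selected by $\hat V_i$, or $a_1$ if none is selected. The resampled noise is independent of $\tilde Y$. So this is a randomized predictor that reads at most $\Delta:=\eta^{-2}+s_0+D_0$ predecessors of $i$.

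Put $x=Y_{B\cup\Omega_i}$. On the event (6), both $x$ and $x^\circ$ lie between $l^i$ and $u^i$. Hence
$$|p_i(x^\circ,Y_J)-p_i(x,Y_J)|\le p_i(u^i,Y_J)-p_i(l^i,Y_J).$$
Condition on the references, the grid, and $U^i_{B\cup\Omega_i}$. These determine $c$ and the envelope, and they leave $Y_J$ with its conditional law given $x$. That law lies stochastically between the laws given $l^i$ and given $u^i$. The right side thus has conditional expectation at most $p_i(u^i)-p_i(l^i)$.

By (6), (7), and Lemma 8, the expected logarithmic loss of the predictor is, on average over $i\in T$, at most $o(1)$ larger than
$$H(Y_i\mid Y_{B\cup\Omega_i\cup J})\le H(Y_i\mid Y_B,Y_{J_i}),$$
and hence at most $o(1)$ larger than $H(Y_i\mid Y_B,Y_{T_i})$. The last entropies sum over $i\in T$ to at most $H(Y)$. Only $O(\eta m)$ coordinates lie outside $T$ in expectation. Choosing for each $i$ the best set $A_i$ of at most $\Delta$ predecessors therefore gives
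$$\sum_iH(Y_i\mid Y_{A_i})\le H(Y)+o(1)\,m .$$
Taking $\eta$ small completes the proof. ∎

## IV. A Reliable Estimator

Theorem 1 suggests scoring a set by small conditional entropies. We show that greedy selection finds adequate parents. From now on, assume $H(X_i)\ge H_0>0$ for all $i$, and fix a tolerance $0<\tau\le H_0/4$. Let $\hat H$ denote plug-in entropy.

Given an attribute $i$ and a set of candidates, start from $A=\emptyset$. Add a candidate to $A$ as long as one of them lowers $\hat H(X_i\mid X_A)$ by more than $\tau$. This takes at most $(\ln q)/\tau$ steps. Define
$$c_i=\hat H(X_i\mid X_A)+2\tau,\qquad h_i=\hat H(X_i)-\tau .$$
For an ordered set $S$ with first element $a$, the **anchor**, take the predecessors of $i$ in $S$ as its candidates. Put
$$\tilde w(S)=1-\frac{\sum_{i\in S\setminus a}c_i}{\sum_{i\in S\setminus a}h_i}.$$

Let $\mathcal G$ be the event that every plug-in entropy of at most $(\ln q)/\tau+2$ attributes is within $\tau$ of its population value. These entropies involve polynomially many cell probabilities. By Hoeffding's inequality and uniform continuity, $\Pr(\mathcal G)\ge1-\alpha$ whenever $n\ge n_0(q,\tau)\ln(d/\alpha)$.

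**Lemma 10.** *For all $q$ and $\varepsilon'>0$ there is $\tau_0>0$ such that the following holds on $\mathcal G$, for totally positive $p$ and $\tau\le\tau_0$. Let $S$ be ordered with anchor $a$. If the candidates of each $i\in S\setminus a$ include its predecessors in $S$, then*
$$\sum_{i\in S\setminus a}c_i\le H(X_S\mid X_a)+\varepsilon'(|S|-1).$$

*Proof.* Apply Theorem 1 to $X_S$ with accuracy $\varepsilon'/4$, and obtain sets $A_i$ of size at most $\Delta$. The greedy set $A$ for $i$ satisfies $I(X_i;X_j\mid X_A)\le5\tau$ for every candidate $j$.

Number the categories by consecutive integers, in orders that witness total positivity. Let $y=\mathbf 1[X_i\ge c]$ and $f=\mathbb E[y\mid X_A,X_{A_i}]$. Since $f$ takes values in $[0,1]$, the function $\sum_{j\in A_i}X_j-f$ is increasing in $X_{A_i}$. Association and Pinsker's inequality give
$$\mathbb E\operatorname{Var}(f\mid X_A)=\mathbb E\operatorname{Cov}(y,f\mid X_A)\le\sum_{j\in A_i}\mathbb E\operatorname{Cov}(y,X_j\mid X_A)\le\Delta q\sqrt{5\tau}.$$
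This holds for every threshold $c$. By continuity of entropy, $I(X_i;X_{A_i}\mid X_A)$ tends to zero with $\tau$, uniformly in $p$.

For small $\tau$, we get $c_i\le H(X_i\mid X_A)+4\tau\le H(X_i\mid X_{A_i})+\varepsilon'/2$. Sum over $i$ and use $|S|\le2(|S|-1)$. ∎

**Theorem 2.** *Let the domain sizes be at most $q$ and the marginal entropies at least $H_0$. On $\mathcal G$, the following hold simultaneously for all ordered sets $S$ with $|S|\ge2$.*

*a) For every distribution, $\tilde w(S)\le w(S)$.*

*b) Suppose $p$ is totally positive and $\tau$ is sufficiently small in terms of $q,H_0,\varepsilon$. If the anchor has the largest plug-in entropy in $S$, then $\tilde w(S)\ge w(S)-\varepsilon$.*

*Proof.* Put $\Sigma=\sum_{i\in S\setminus a}H(X_i)$ and
$$w_a(S)=1-\frac{H(X_S\mid X_a)}{\Sigma}=\frac{\sum_{i\in S}H(X_i)-H(X_S)}{\Sigma}.$$
Then $w_a(S)\le w(S)$, with equality if $a$ has the largest entropy in $S$.

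a) On $\mathcal G$, we have $0<h_i\le H(X_i)$, and the chain rule gives $\sum c_i\ge H(X_S\mid X_a)$. So $\tilde w(S)\le w_a(S)$.

b) We have $h_i\ge(1-2\tau/H_0)H(X_i)$. Lemma 10 gives
$$\frac{\sum_{i\in S\setminus a}c_i}{\sum_{i\in S\setminus a}h_i}\le\frac{1-w_a(S)+\varepsilon'/H_0}{1-2\tau/H_0}. \tag{8}$$
The entropy of the anchor is within $2\tau$ of the largest, so $w_a(S)\ge w(S)-2\tau/H_0$. Choose $\varepsilon'$ and then $\tau$ small. ∎

## V. Optimization

The score $\tilde w$ need not inherit the submodular structure of entropy. Multiplicative weights requires less: a good total cost on the optimal set, in whatever order its attributes appear. Lemma 10 provides this.

Put $M=3(\ln q)/H_0$, $T=\lceil2M^2(\ln d)/\varepsilon^2\rceil$, and $\xi=\sqrt{8(\ln d)/T}\,/M$.

> **Algorithm 1.** For each anchor $a$:
>
> 1. Start with uniform weights $\rho_i$ on the attributes $i\ne a$.
> 2. Repeat $T$ times:
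>    * Place $a$ first and the other attributes in decreasing order of $\rho_i/h_i$.
>    * Compute each $c_i$, with the predecessors of $i$ as candidates.
>    * Record $\tilde w$ for every prefix of size at least two.
>    * Multiply each $\rho_i$ by $e^{-\xi c_i/h_i}$ and normalize.
>
> Return the recorded prefix with the largest score, together with that score.

**Theorem 3.** *For all $q$, $H_0>0$, and $\varepsilon>0$, there are constants $\tau$ and $n_0$ such that the following holds. Let the domain sizes be at most $q$ and the marginal entropies at least $H_0$. Given $n\ge n_0\ln(d/\alpha)$ samples, Algorithm 1 uses $O(nd^3\log d)$ arithmetic operations. With probability at least $1-\alpha$, its output $\hat S$ satisfies*

*a) $\tilde w(\hat S)\le w(\hat S)$ for every distribution, and*

*b) $\tilde w(\hat S)\ge\max_Sw(S)-\varepsilon$ if the distribution is totally positive.*

*In the second case, the regret of $\hat S$ is at most $\varepsilon$.*

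*Proof.* There are $d$ anchors and $O(\log d)$ rounds for each. A round evaluates $O(d^2)$ entropies of bounded order, each in $O(n)$ operations. We work on $\mathcal G$, where a) follows from Theorem 2.

For b), let $S^*$ be optimal, and let $a$ be an attribute of largest entropy in $S^*$. Consider the rounds with anchor $a$. Write $g_i=c_i/h_i\in[0,M]$ for the loss of attribute $i$ in a round, and $\bar g_i$ for its average over the rounds.

Let $\lambda$ be the smallest ratio $\sum c_i/\sum h_i$ over the prefixes recorded in these rounds. In each round, $c_i-\lambda h_i$ has nonnegative prefix sums and $\rho_i/h_i$ is nonincreasing along the order. Summation by parts gives $\sum_i\rho_ig_i\ge\lambda$.

For arbitrary losses in $[0,M]$, these exponential weights have average loss at most $\min_i\bar g_i+M\sqrt{(\ln d)/(2T)}$ [22, Thm. 2.2]. Therefore
$$\lambda\le\min_i\bar g_i+\frac\varepsilon2\le\frac{\sum_{i\in S^*\setminus a}h_i\bar g_i}{\sum_{i\in S^*\setminus a}h_i}+\frac\varepsilon2 .$$

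In every round, the candidates of $i\in S^*$ include its predecessors in $S^*$. So Lemma 10 applies to the order induced on $S^*$, and (8) holds in each round with $w_a(S^*)=w(S^*)$. For small $\varepsilon'$ and $\tau$, the last fraction is at most $1-w(S^*)+\varepsilon/2$. Hence $\tilde w(\hat S)\ge1-\lambda\ge w(S^*)-\varepsilon$. ∎

The dependence of the sample size on $d$ cannot be improved.

**Proposition 1.** *Any method that has regret below $1/2$ with probability at least $2/3$, on all totally positive distributions of $d$ fair bits, needs $n\ge\log_2\binom d2-1$ samples.*

*Proof.* Choose a pair uniformly, make its two bits equal, and leave the bits otherwise independent. This distribution is totally positive. The pair has score 1, and every other set has score at most $1/2$.

For each choice of the pair, the sample has density at most $2^n$ with respect to independent fair bits. Summing over the pairs bounds the average probability of returning the right one by $2^n/\binom d2$. ∎

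## VI. Conclusion

For totally positive attributes with bounded domains and entropies bounded away from zero, the most correlated set can be found to any fixed accuracy in polynomial time from logarithmically many samples. The set may have any size. The reason is that a bounded number of parents per attribute accounts for almost all of the total correlation, in every ordering.

The result is theoretical, and we report no experiments. The proof of Theorem 1 iterates exponentials, so its constants are far too large to guide the choice of $\tau$. The guarantee against overestimation in Theorem 2a) does not use that theorem and holds for every admissible $\tau$. It remains open to determine the true growth of $\Delta$ as $\varepsilon\to0$, to handle attributes of vanishing entropy, and to extend the search to the top-$k$ sets.
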